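# Curbing the worst haircut in financial networks by a fixed, nearly pro rata seniority rule

Claude

*Autonomous unpublished manuscript*

**Keywords:** Financial network; Risk contagion; Default liquidation; Seniority; Price of fairness; Oblivious routing

## Abstract

Departing from pro rata liquidation can curb default contagion. However, an optimal scheme is computed after the shock, needs full information, and may treat creditors very unequally. We ask how much a nearly proportional rule fixed in advance can achieve, measuring performance by the *worst haircut*, the largest fraction of any claim left unpaid. For every Eisenberg–Noe network with $n$ banks and integer liabilities of total $N$, and every $\varepsilon\in(0,1]$, we construct seniority tranches from the liabilities alone. Each creditor bears its pro rata share of its debtor's shortfall, up to a factor $1\pm\varepsilon$. For all nonnegative outside assets, the worst haircut is at most $O(\varepsilon^{-1}\log^8 n\log^3N)$ times that of the best scheme chosen with hindsight, when that scheme faces initial deficits larger by a factor $1+\varepsilon$. For pro rata liquidation this ratio can be of order $n$. We prove worst-case lower bounds of order $\min\{n,1/\varepsilon\}$ and $\log n$, and show that no similar guarantee holds for total unpaid debt.

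## 1. Introduction

When a bank defaults, the division of its shortfall determines where the loss travels next. The model of Eisenberg and Noe (2001) divides it pro rata. Ye, Xue, Gao, and Cao (2018) proposed that a central bank (CB) optimize the division instead, and showed that this can substantially reduce contagion.

Two obstacles stand in the way of this proposal. The first, noted by its authors, is that the optimal scheme sacrifices fairness. The second is that the scheme depends on the realized assets of all banks, so the CB must value the whole system and rearrange creditors' rights during the crisis. Ye et al. observe that their problem resembles a Markov decision problem, and in such a problem one policy serves every initial state. This suggests the question studied here: can one nearly proportional liquidation rule, written into contracts in advance, serve every crisis?

Later work has clarified what can be done once the assets are known. Calafiore, Fracastoro, and Proskurnikov (2021) compute optimal payments by convex programming. Kanellopoulos, Kyropoulou, and Zhou (2021) show that proportionality can cost a factor of order $n$ in welfare. Hoefer and Wilhelmi (2022) implement optimal payments by seniority thresholds fitted to the given assets. Among designs made before the shock, Brummitt and Kobayashi (2015) optimize the ratio of senior to junior debt in random networks. Donaldson, Piacentino, and Yu (2026) find special networks in which dilutable debt produces efficient transfers for every shock. We know of no earlier rule for an arbitrary given network that approximates the ex post optimum within a polylogarithmic factor for all shocks.

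We construct such a rule for the worst haircut (Theorem 1). It applies to every network with integer liabilities and nonnegative outside assets. It deviates from pro rata by a factor of at most $1\pm\varepsilon$, and a defaulting bank needs to know only its own shortfall. Its worst haircut is within a factor $\varepsilon^{-1}\operatorname{polylog}N$ of that of a fully informed CB facing deficits larger by a factor $1+\varepsilon$. This degree of fairness can cost a factor of order $\min\{n,1/\varepsilon\}$ even with hindsight (Theorem 2). For this criterion and benchmark, and for $\varepsilon\ge1/n$, the worst-case price of fairness is therefore $1/\varepsilon$ up to logarithmic factors, and a fixed rule attains it.

The construction borrows from oblivious routing. We use the hierarchical decomposition of Räcke (2002) and the cut-matching game of Khandekar, Rao, and Vazirani (2009). Czerner and Räcke (2020) combined these tools to route packets with short headers in undirected graphs. Ene, Miller, Pachocki, and Sidford (2016) obtained polylogarithmic single-source routing in Eulerian digraphs.

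Those schemes do not give liquidation rules. A loss carries no header, and the banks able to absorb it are not known in advance. Nor can a rule observe conditions downstream, as the policies of Como, Lovisari, and Savla (2013) do. Our main idea is that seniority can replace the header. We group tranches into bands that add up to pro rata. After a suitable completion of the network, exhausted bands form a circulation, and the next band can steer losses afresh.

Section 2 formulates the problem and states the results. Section 3 constructs and analyzes the rule. Section 4 gives the lower-bound examples, and Section 5 concludes.

## 2. Problem formulation

### 2.1. A brief review

The banks are $1,\dots,n$, and node $0$ represents the outside creditors. Bank $i$ owes $L_{ij}\ge0$ to node $j\ne i$, and node $0$ owes nothing. Throughout, liabilities are integers and every bank has $l_i:=\sum_jL_{ij}\ge1$. Let $N:=\sum_i l_i$.

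For a vector $z$, let $z^+$ and $z^-$ be its positive and negative parts, and let $z(T):=\sum_{i\in T}z_i$. For a matrix $G$, let $G(A,B):=\sum_{i\in A,j\in B}G_{ij}$ and $\operatorname{div}G(i):=\sum_j(G_{ij}-G_{ji})$. Then

$$\langle\operatorname{div}G,\varphi\rangle=\sum_{i,j}G_{ij}(\varphi_i-\varphi_j).\tag{1}$$

Let $a:=\operatorname{div}L$, and let $\alpha_i$ be the outside assets of bank $i$ after the shock. Its *deficit* is $d_i:=a_i-\alpha_i$. A negative deficit is equity.

Let $G_{ij}\in[0,L_{ij}]$ be the unpaid part of a claim. We call $G$ a *clearing matrix* if

$$\sum_jG_{ij}=\min\Big\{l_i,\Big(d_i+\sum_jG_{ji}\Big)^+\Big\},\qquad i=1,\dots,n.\tag{2}$$

For $\alpha\ge0$, this expresses limited liability and absolute priority. Negative entries of $\alpha$ represent obligations senior to all of $L$, as in Acemoglu, Ozdaglar, and Tahbaz-Salehi (2015). Like Calafiore et al. (2021), and unlike Ye et al. (2018), we never pay a creditor more than its claim, and we let the outside creditors' share vary.

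### 2.2. Our model

The *worst haircut* of $G$ is $H(G):=\max\{G_{ij}/L_{ij}:L_{ij}>0\}$. Every creditor recovers at least the fraction $1-H(G)$ of every claim. Our benchmark is

$$
\begin{aligned}
H^*(d)&:=\min\{\theta\ge0:\ \exists G,\ 0\le G\le\theta L,\ \operatorname{div}G(i)\ge d_i\text{ for all banks }i\}\\
&\phantom{:}=\max_T\frac{d(T)^+}{L(T,T^c)}.
\end{aligned}\tag{3}
$$

Here $T$ ranges over sets of banks, $0/0=0$, and the value $+\infty$ is allowed. The equality is the max-flow min-cut theorem.

For $\alpha\ge0$, $H^*(d)$ is the least worst haircut of any clearing matrix. Indeed, $G=L$ is feasible, so $H^*(d)\le1$. Every clearing matrix is feasible, and an optimal $G$ with least total satisfies (2).

A *rule* is a family of nondecreasing functions $f_{ij}:[0,1]\to[0,L_{ij}]$ with $\sum_jf_{ij}(h)=hl_i$. A bank unable to pay the fraction $h_i$ of its debt sets $G_{ij}=f_{ij}(h_i)$. By Tarski's theorem, (2) then has a least solution $h$, which is nondecreasing in $d$. This is the usual greatest clearing state, and we denote its worst haircut by $H_f(d)$.

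A clearing matrix is *$\varepsilon$-fair* if $|G_{ij}-h_iL_{ij}|\le\varepsilon h_iL_{ij}$ for all $i,j$, where $h_i=\sum_jG_{ij}/l_i$. A rule is $\varepsilon$-fair if $|f_{ij}(h)-hL_{ij}|\le\varepsilon hL_{ij}$ for all $i,j,h$. Pro rata is the $0$-fair rule.

**Example 1.** Place $n\ge3$ banks on a line, with $L_{i,i+1}=L_{i+1,i}=n-1$ for $1\le i<n$ and $L_{10}=L_{n0}=1$. Let $\alpha_n=3$ and $\alpha_i=0$ otherwise, so $d=(1,0,\dots,0,-2)$. Passing losses to the right attains $H^*(d)=1/n$. Pro rata gives $h_i=(n-i)/(2n-2)$, with worst haircut $1/2$.

Making all right-hand creditors junior handles this shock well, but it wipes out a claim under the mirror-image shock. Instead, let each bank first write off one unit owed to its right neighbor, and then two units owed to its left neighbor, whenever these neighbors exist.

The first shock now passes one unit along the line. Under the mirror-image shock, (2) is solved by $G_{i,i+1}=1$ for $2\le i<n$, $G_{i,i-1}=2$ for $i\ge3$, and $G_{21}=1$. One rule thus keeps the worst haircut at most $2/(n-1)$ in both crises. □

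Our main result extends this effect to all networks and all shocks.

**Theorem 1.** *For every network with integer liabilities and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-fair rule $f$, given by seniority tranches that depend only on $L$ and $\varepsilon$, such that*

$$H_f(d)\le K\,H^*(d+\varepsilon d^+),\qquad K=O\big(\varepsilon^{-1}\log^8(2n)\log^3(2N)\big),\tag{4}$$

*in each of the following cases:*

*(A) $\alpha\ge0$;*

*(B) $\alpha\in\mathbb R^n$ is arbitrary, and no bank's interbank assets exceed $l_i$, that is, $a_i\ge0$ for every bank.*

*The rule has countably many tranches. If (4) is required only for integer $\alpha$, then $O(\varepsilon^{-1}\log^4(2n)\log^3(2N))$ tranches suffice. All implied constants are absolute.*

The guarantee can also be stated in terms of the size of the shock.

**Corollary 1.** *Let the assets before the crisis be $\alpha^0\ge0$, with equities $w=\alpha^0-a\ge0$. For every shock $0\le s\le\alpha^0$, the rule of Theorem 1 satisfies $H_f(s-w)\le H^*(2Ks-w)$.*

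**Proof.** We may take $K\ge1$. For $d=s-w$, we have $d+\varepsilon d^+\le2s-w\le(2Ks-w)/K$. By (3), $H^*$ is monotone and positively homogeneous. □

**Theorem 2.** *(i) For every $n\ge3$, there are a network with $N\le2n^2$ and assets $\alpha\ge0$ such that, for every $\varepsilon\in[0,1]$, every $\varepsilon$-fair clearing matrix satisfies*

$$H(G)\ge\tfrac18\min\{n,1/\varepsilon\}\,H^*(d+d^+)>0.$$

*(ii) For $n=4^k$ with $k\ge2$, there is a network with $N\le5n^2$ in which every rule, fair or not, has $H_f(d)\ge\frac{k-1}{320}H^*(d+d^+)>0$ for some $\alpha\ge0$.*

## 3. A liquidation scheme for all shocks

We first find a short list of flows that detects every cut of the network (Lemma 3), and turn each flow into a band of tranches. We then show that large haircuts would force the deficits to grow geometrically as we descend through the bands, which is impossible.

### 3.1. Decomposition of the network

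Add a fictitious node $*$, and let $V:=\{0,1,\dots,n,*\}$. Extend $L$ to $\tilde L$ by setting $\tilde L_{i*}:=a_i^-$ and $\tilde L_{*i}:=a_i^+$ for $0\le i\le n$. Then $\operatorname{div}\tilde L=0$, and the entries of $\tilde L$ sum to at most $3N$.

Regard $c:=\tilde L+\tilde L^{\mathsf T}$ as the edge weights of an undirected graph. For every $T\subseteq V$,

$$\tilde L(T,T^c)=\tilde L(T^c,T)=\tfrac12c(T,T^c).\tag{5}$$

Set

$$J:=\lceil\log_2(n+2)\rceil,\quad\kappa:=12J,\quad r:=\lceil96\kappa^3\ln(12N)\rceil,\quad R:=2r(2J-1).$$

The first lemma is a cut version of the decomposition of Räcke (2002). We include a proof in the spirit of Bienkowski, Korzeniowski, and Räcke (2003).

**Lemma 1.** *There are successively finer partitions $\mathcal P_0=\{V\},\mathcal P_1,\dots,\mathcal P_J$, the last consisting of singletons, with the following property. For $j<J$, $C\in\mathcal P_j$ and $v\in C$, let $\pi_C(v):=c(v,V\setminus Y)$, where $v\in Y\in\mathcal P_{j+1}$. Then*

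$$\min\{\pi_C(U),\pi_C(C\setminus U)\}\le\kappa\,c(U,C\setminus U)\qquad\text{for all }U\subseteq C.\tag{6}$$

**Proof.** Write $\partial Y:=c(Y,V\setminus Y)$ and $\beta(Y):=J+\log_2|Y|\in[J,2J]$. Call $C$ *linked* if $c(U,V\setminus C)\le4Jc(U,C\setminus U)$ whenever $U\subseteq C$ and $|U|\le|C|/2$. The set $V$ is linked.

Given a linked $C$ with $|C|\ge2$, partition it into parts $Y$ of size at most $|C|/2$ so as to minimize $\sum_Y\beta(Y)\partial Y$.

Each part $Y$ is linked. Indeed, split off a nonempty $U\subset Y$ with $|U|\le|Y|/2$. Since $\beta(U)\le\beta(Y)-1$, the objective changes by at most $4Jc(U,Y\setminus U)-c(U,V\setminus Y)$. By minimality, this is nonnegative.

Now take a nonempty $U\subset C$ with $|U|\le|C|/2$, and put $t:=c(U,C\setminus U)$. Replace the partition by $U$ and the nonempty sets $Y\setminus U$. Since

$$\partial(Y\setminus U)=\partial Y-\pi_C(Y\cap U)+c(Y\cap U,Y\setminus U),$$

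the objective changes by at most $2J\partial U-J\pi_C(U)+2Jt$. Because $C$ is linked, $\partial U\le(4J+1)t$. Minimality gives $\pi_C(U)\le(8J+4)t\le\kappa t$, which proves (6).

Recurse on the parts, leaving singletons unchanged. After $J$ steps only singletons remain. □

We call the members of $\mathcal P_j$ the *clusters of depth $j$*.

### 3.2. Directions for losses

A *flow* will mean a matrix $0\le F\le\tilde L$ whose support has no directed cycle. We associate a random walk with it. Let $m_i:=\max\{\sum_jF_{ij},\sum_jF_{ji}\}$. At node $i$, the walk moves to $j$ with probability $F_{ij}/m_i$ and otherwise stops. It also stops if $m_i=0$.

Start mass $(\operatorname{div}F(i))^+$ at each node $i$. By induction in topological order, mass $m_i$ visits $i$, mass $F_{ij}$ uses the arc $(i,j)$, and mass $(\operatorname{div}F(i))^-$ stops at $i$.

Let $M^F_{xy}$ be the mass that starts at $x$ and stops at $y$, and put $Q^F:=M^F+(M^F)^{\mathsf T}$. The row sums of $Q^F$ are $|\operatorname{div}F|$. Since $\operatorname{div}M^F=\operatorname{div}F$, (1) gives

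$$|\langle\operatorname{div}F,\psi\rangle|\le\sum_{\{x,y\}}Q^F_{xy}|\psi_x-\psi_y|,\tag{7}$$

where the sum is over unordered pairs.

**Lemma 2.** *Let $C$ be a cluster of depth less than $J$, and let $\pi:=\pi_C$, extended by zero. There are flows $F_1,\dots,F_{2r}$ supported on $C\times C$ such that every chain $S_0\subseteq\dots\subseteq S_{2r}\subseteq V$ satisfies*

$$\min\{\pi(S_0),\pi(S_{2r}^c)\}\le2\sum_{k=1}^{2r}Q^{F_k}(S_{k-1},S_k^c).\tag{8}$$

**Proof.** We may assume that the support $X$ of $\pi$ is nonempty. We have $\pi_x\ge1$ on $X$ and $\pi(C)\le6N$.

*Step 1: one flow.* We claim that for every $u\in\mathbb R^X$ with $\sum_x\pi_xu_x=0$, there is a flow $F$ inside $C$ with $|\operatorname{div}F|\le\pi$ and

$$\sum_{\{x,y\}}Q^F_{xy}(u_x-u_y)^2\ge\frac1{8\kappa^2}\sum_x\pi_xu_x^2.\tag{9}$$

Let $\mu$ be a $\pi$-median of $u$. Put $\psi_x:=(u_x-\mu)|u_x-\mu|$ on $X$ and $\psi:=0$ elsewhere. Let $E:=\sum_x\pi_x(u_x-\mu)^2$, so $E\ge\sum_x\pi_xu_x^2$.

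Set $\sigma_x:=\pi_x\operatorname{sgn}(\psi_x)/\kappa$ where $\psi_x\ne0$. Because $\mu$ is a median, the other entries can be chosen so that $|\sigma|\le\pi/\kappa$ and $\sigma(C)=0$. Then $\langle\sigma,\psi\rangle=E/\kappa$.

By (6), $|\sigma(U)|\le c(U,C\setminus U)$ for all $U\subseteq C$. The max-flow min-cut theorem therefore gives a real matrix $\chi$ on $C\times C$ with $|\chi_{ij}|\le\tilde L_{ij}$ and $\operatorname{div}\chi=\sigma$.

The matrix $\chi$ may use arcs backwards. To correct this, let $\tilde L_C$ be the restriction of $\tilde L$ to $C\times C$, and consider

$$F':=\tfrac12(\tilde L_C+\chi),\qquad F'':=\tfrac12(\tilde L_C-\chi).$$

Both lie between $0$ and $\tilde L$. Since $\operatorname{div}\tilde L=0$, we have $|\operatorname{div}\tilde L_C(v)|\le c(v,V\setminus C)\le\pi_v$ on $C$. Hence both divergences are bounded in absolute value by $\pi$.

The two divergences differ by $\sigma$, so one of the two matrices, call it $F$, satisfies $|\langle\operatorname{div}F,\psi\rangle|\ge E/(2\kappa)$. Cancel its cycles, which preserves its divergence. Now

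$$|\psi_x-\psi_y|\le|u_x-u_y|\,(|u_x-\mu|+|u_y-\mu|),$$

so (7) and the Cauchy–Schwarz inequality give

$$\frac{E^2}{4\kappa^2}\le2E\sum_{\{x,y\}}Q^F_{xy}(u_x-u_y)^2.$$

This proves (9).

*Step 2: mixing.* We follow the potential argument of Khandekar et al. (2009). A flow from Step 1 defines a stochastic matrix $P$ on $X$ by $P_{xy}:=Q^F_{xy}/(2\pi_x)$ for $x\ne y$. It is reversible with respect to $\pi$, and its diagonal entries are at least $1/2$. Its spectrum thus lies in $[0,1]$, and every vector $g$ satisfies

$$\|g\|_\pi^2-\|Pg\|_\pi^2\ge\langle g,(I-P)g\rangle_\pi=\tfrac12\sum_{\{x,y\}}Q^F_{xy}(g_x-g_y)^2.\tag{10}$$

Suppose that $F_1,\dots,F_k$ have been chosen, with matrices $P_1,\dots,P_k$. Let $v_x$ be row $x$ of $P_k\cdots P_1$ minus $\pi/\pi(C)$, and put $\Phi_k:=\sum_x\pi_x\|v_x\|_2^2$. Then $\sum_x\pi_xv_x=0$ and $\Phi_0\le12N$.

Let $\xi$ be a vector of independent uniform signs, and set $u_x:=\langle v_x,\xi\rangle$. The variable $\sum_x\pi_xu_x^2$ has mean $\Phi_k$ and second moment at most $3\Phi_k^2$. By the Paley–Zygmund inequality, it is at least $\Phi_k/2$ with probability at least $1/12$.

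By Hoeffding's inequality, the probability that some pair has $(u_x-u_y)^2>\kappa\|v_x-v_y\|_2^2$ is at most $4^J\exp(-\kappa/2)<0.01$. We can therefore fix $\xi$ so that $\sum_x\pi_xu_x^2\ge\Phi_k/2$ and no such pair exists.

Let $F_{k+1}$ be the flow of Step 1 for this $u$. Applying (10) to each coordinate of the vectors $v_x$, and then (9), yields

$$\Phi_k-\Phi_{k+1}\ge\tfrac12\sum_{\{x,y\}}Q^{F_{k+1}}_{xy}\|v_x-v_y\|_2^2\ge\frac{\Phi_k}{32\kappa^3}.$$

Thus $\Phi_r\le(12N)^{-2}$. Every entry of every $v_x$ is then at most $1/(12N)$ in absolute value, so $(P_r\cdots P_1)_{xy}\ge\pi_y/(2\pi(C))$. By reversibility, $P_1\cdots P_r$ satisfies the same bound.

*Step 3: chains.* Start with the measure $\pi$ and apply $P_1,\dots,P_r$ in turn. Mass at least $\pi(S_0)\pi(S_r^c)/(2\pi(C))$ starts in $S_0$ and ends outside $S_r$. Each such trajectory moves from $S_{k-1}$ to $S_k^c$ at some step $k$. Since $\pi$ is stationary,

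$$\frac{\pi(S_0)\pi(S_r^c)}{\pi(C)}\le\sum_{k=1}^rQ^{F_k}(S_{k-1},S_k^c).$$

Set $F_{r+k}:=F_k$. If $\pi(S_r^c)\ge\pi(C)/2$, the last inequality gives (8). Otherwise apply it to $S_r\subseteq\dots\subseteq S_{2r}$. □

**Lemma 3.** *There are flows $F_1,\dots,F_R$ such that, for every chain $S_0\subseteq\dots\subseteq S_R\subseteq V$, some set $T$ with $S_0\subseteq T\subseteq S_R$ satisfies*

$$\tilde L(T,T^c)\le\sum_{k=1}^RQ^{F_k}(S_{k-1},S_k^c).\tag{11}$$

**Proof.** For each depth $j<J$, add the lists of Lemma 2 term by term over all clusters of that depth. Their supports are disjoint, so we obtain a *block* of $2r$ flows, and the matrices $Q$ add as well. Concatenate the blocks of depths $J-1,\dots,1,0,1,\dots,J-1$.

Given a chain, we delete edges of the graph $c$ as follows. Consider a block of depth $j$, whose part of the chain runs from $S'$ to $S''$. In each cluster $C$ of depth $j$, choose whichever of $C\cap S'$ and $C\setminus S''$ has smaller $\pi_C$-weight. At each vertex of the chosen set, delete every edge leaving that vertex's cluster of depth $j+1$.

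Do this for all blocks. By (8), the deleted weight is at most twice the right side of (11).

Call a vertex *$j$-open* if a surviving edge at it leaves its cluster of depth $j+1$. For each block of depth $j$, the construction ensures the following.

(†) If $x$ and $y$ are $j$-open, lie in one cluster of depth $j$, and $x\in S'$, then $y\in S''$.

Let $T$ be the set of vertices connected to $S_0$ in the surviving graph. By (5), it satisfies (11). It remains to show that $T\subseteq S_R$.

Take a surviving path from $v\in S_0$ to $v'\ne v$. Let $i<J$ be the largest depth at which the path lies in a single cluster. For $j>i$, let $x_j$ be the vertex from which the path first leaves the depth-$j$ cluster of $v$. Define $y_j$ in the same way from the end $v'$. Then $x_J=v$ and $y_J=v'$.

For $i<j<J$, the vertices $x_{j+1}$ and $x_j$ are $j$-open and share a cluster of depth $j$. The same holds for $y_j$ and $y_{j+1}$. Finally, $x_{i+1}$ and $y_{i+1}$ are $i$-open and share a cluster of depth $i$.

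Consecutive pairs of the sequence $x_J,\dots,x_{i+1},y_{i+1},\dots,y_J$ thus correspond, in order, to a subsequence of the blocks. The chain is increasing, so repeated use of (†) gives $v'\in S_R$. □

### 3.3. The tranching algorithm

**Algorithm 1.**

1. Take the flows of Lemma 3, and extend them periodically by $F_{k+R}:=F_k$.
2. Set
$$q:=\Big\lceil\frac{13\ln(3N)}{\varepsilon}\Big\rceil,\quad\gamma:=\frac1{(q+2)R},\quad t_k:=(1+\gamma)^{-k},\quad\delta_k:=\frac{\gamma t_k}2.$$
3. For $k\ge1$, let *band $k$* consist of three tranches, listed from junior to senior:
$$\delta_kF_k,\qquad2\delta_k(\tilde L-F_k),\qquad\delta_kF_k.$$
Band $k+1$ is junior to band $k$.
4. Bank $i$ uses row $i$ of each tranche, omitting column $*$. It writes off junior tranches first, and divides losses pro rata within a tranche. □

Band $k$ sums to $(t_{k-1}-t_k)\tilde L$, and the bands junior to it sum to $t_k\tilde L$. Thus, for $t_k\le h\le t_{k-1}$, the numbers $f_{ij}(h)$ are the entries $j\ne*$ in row $i$ of

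$$t_k\tilde L+\delta_k\big(y_1F_k+2y_2(\tilde L-F_k)+y_3F_k\big).\tag{12}$$

The fractions $y_1,y_2,y_3\in[0,1]$ are chosen so that these entries sum to $hl_i$. They respect seniority: $y_2>0$ only if $y_1=1$, and $y_3>0$ only if $y_2=1$.

In particular, $f_{ij}(t_k)=t_kL_{ij}$ and $|f_{ij}(h)-hL_{ij}|\le\gamma hL_{ij}$. Since $\gamma\le\varepsilon$, the rule is $\varepsilon$-fair.

### 3.4. Some implementation issues

For a finite rule, choose a cutoff $k_0$ and merge all bands $k>k_0$ into one pro rata tranche. This preserves fairness and the identities $f_{ij}(t_k)=t_kL_{ij}$. Below we allow $k_0=\infty$, with $t_\infty:=0$. The clearing state of a finite rule can be computed in polynomial time (Besting, Hoefer, & Huth, 2026).

Theorem 1 asserts existence, and Lemma 1 uses an exact minimization over partitions. The other steps need only maximum flows, linear algebra and random signs. They use the hierarchy only through its depth and (6). The algorithmic decomposition of Bienkowski et al. (2003) can therefore be substituted, at the cost of a higher power of $\log n$. We have not optimized the exponents or constants, and the bound is of asymptotic interest.

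### 3.5. Properties of the algorithm

Fix $\alpha$ as in case (A) or (B). Let $G$ and $h$ be the clearing state of the rule, with $h_0=h_*=0$. Put $S_k:=\{i:h_i>t_k\}$.

We say that a matrix $\tilde G$ on $V$ *follows band $k$* if:

- its rows in $S_{k-1}$ are at least those of $t_{k-1}\tilde L$;
- its rows outside $S_k$ are at most those of $t_k\tilde L$;
- each remaining row has the form (12), with fractions that respect seniority.

The next lemma shows that if the walk of $F_k$ joins nodes on opposite sides of band $k$, then a corresponding net loss passes through that band.

**Lemma 4.** *Suppose that $\tilde G$ follows band $k$, and let $e:=\operatorname{div}\tilde G$. Then*

$$\delta_kQ^{F_k}(S_{k-1},S_k^c)\le2\max\{\langle e,\varphi\rangle:\mathbf 1_{S_{k-1}}\le\varphi\le\mathbf 1_{S_k}\}.\tag{13}$$

**Proof.** Write $F=F_k$ and $\delta=\delta_k$. We first prove a general claim. Let $A,B$ be disjoint sets, and let $g$ be a real matrix with the following properties. Its rows in $B$ are nonpositive. Its rows in $A$ dominate those of $\delta F$. Each other row either dominates the corresponding row of $\delta F$ or is a nonnegative multiple of it. We claim that

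$$\delta M^F(A,B)\le\langle\operatorname{div}g,\varphi\rangle\quad\text{for some }\mathbf 1_A\le\varphi\le\mathbf 1_{B^c}.\tag{14}$$

Let $A'\supseteq A$ consist of the nodes outside $B$ whose rows dominate those of $\delta F$. Let $\psi_i$ be the probability that the walk of $F$ from $i$ reaches $B$ without visiting $A'$. Thus $\psi=0$ on $A'$ and $\psi=1$ on $B$.

A walk from $A$ to $B$ leaves $A'$ for a last time before it first reaches $B$. Hence

$$M^F(A,B)\le\sum_{i\in A'}\sum_jF_{ij}\psi_j.$$

Take $\varphi:=1-\psi$. By (1), $\langle\operatorname{div}g,\varphi\rangle=\sum_{i,j}g_{ij}(\psi_j-\psi_i)$. The rows in $A'$ contribute at least $\delta M^F(A,B)$. The rows in $B$ contribute a nonnegative amount, because both factors are nonpositive. At any other node, $m_i\psi_i=\sum_jF_{ij}\psi_j$, and so

$$\sum_jF_{ij}(\psi_j-\psi_i)=\Big(m_i-\sum_jF_{ij}\Big)\psi_i\ge0.$$

That row also contributes a nonnegative amount, which proves (14).

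Apply (14) to $g=\tilde G-t_k\tilde L$, with $A=S_{k-1}$ and $B=S_k^c$. The hypotheses hold because the band begins with $\delta F$. Here $\operatorname{div}g=e$.

Apply it again to $g=t_{k-1}\tilde L-\tilde G$, with $A$ and $B$ exchanged. The hypotheses hold because the band ends with $\delta F$. Now $\operatorname{div}g=-e$, and $\langle-e,\varphi\rangle=\langle e,1-\varphi\rangle$ because $e(V)=0$. Adding the two bounds gives (13). □

Let $\theta:=H^*(d+\varepsilon d^+)$ and $D:=\{i:h_i>0\}$. If $\theta=0$, then $d\le0$ and $h=0$. We may therefore assume that $0<\theta<\infty$ and $D\ne\emptyset$.

Let $z:=\operatorname{div}G$. By (2), $z\le d$ on $D$. Hence (3) gives

$$z(T)+\varepsilon z^+(T)\le\theta L(T,T^c)\qquad\text{for all }T\subseteq D.\tag{15}$$

*Period $p$* consists of the bands $(p-1)R+1,\dots,pR$. Write

$$\tau_p:=t_{pR},\qquad D_p:=S_{pR},\qquad\nu_p:=\sum_{i\in D_p}|z_i|.$$

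**Lemma 5.** *Suppose that $D_{p-1}\ne\emptyset$, $\tau_{p-1}\le1/2$ and $\tau_p\ge\max\{8R\theta/\gamma,\ t_{k_0}\}$. Then*

$$(1+\varepsilon/12)\,\nu_{p-1}+\theta\le\nu_p\le3\theta N.$$

**Proof.** *Step 1: losses on the fictitious arcs.* We extend $G$ to a matrix $\tilde G$ on $V$. Define column $*$ as follows.

- For $i\in D_{p-1}$, put $\tilde G_{i*}:=\tau_{p-1}a_i^-$.
- For $i\in D_p\setminus D_{p-1}$, take the entry given by (12), with the band and fractions that bank $i$ actually uses.
- For all other $i$, put $\tilde G_{i*}:=0$.

In case (A), put $\tilde G_{*i}:=\tau_pz_i^+$ for $i\in D$, and set the rest of row $*$ to zero. In case (B), set all of row $*$ to zero.

In case (A), $z\le d\le a$ on $D$, so $z^+\le a^+$ and $a^-\le z^-$ there. In both cases, row $*$ is therefore at most that of $\tau_p\tilde L$, and $\tilde G$ follows every band of period $p$.

Let $e:=\operatorname{div}\tilde G$. We claim that, for some $\omega\in[1/2,1]$,

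$$|e_i|\le|z_i|\quad\text{and}\quad e_i\le\omega\big(z_i+\tfrac\varepsilon2z_i^+\big)\qquad\text{for all }i\in D.\tag{16}$$

In case (B), $e=z$ on $D$ and we take $\omega=1$. In case (A), take $\omega:=1-\tau_{p-1}$. If $z_i\le0$, then $z_i\le e_i\le z_i+\tau_{p-1}z_i^-=\omega z_i$. If $z_i>0$, then $a_i^-=0$ and $e_i=(1-\tau_p)z_i$. Moreover, $\tau_{p-1}-\tau_p\le\gamma R/2\le\varepsilon/4$, so $1-\tau_p\le\omega(1+\varepsilon/2)$. This proves (16).

Combining (15) and (16), we obtain

$$e(T)\le\theta\tilde L(T,T^c)-\tfrac\varepsilon4z^+(T)\qquad\text{for all }T\subseteq D.\tag{17}$$

*Step 2: the upper bound.* Let $j\in\{p-1,p\}$. The rows of $\tilde G$ in $D_j$ are at least those of $\tau_j\tilde L$, and the other rows are at most those of $\tau_j\tilde L$. By (5), $e(D_j)\ge0$. Then (16) gives $z^-(D_j)\le2z^+(D_j)$, and so

$$\nu_j\le3z^+(D_j).\tag{18}$$

Applying (15) to singletons gives $z_i^+\le\theta l_i$ on $D$. Thus $\nu_p\le3\theta N$.

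*Step 3: growth.* Apply Lemma 3 to the chain of period $p$. It gives a set $T$ with $D_{p-1}\subseteq T\subseteq D_p$. Put $\lambda:=\tilde L(T,T^c)$.

By (16)–(18), every $\varphi$ with $\mathbf 1_{D_{p-1}}\le\varphi\le\mathbf 1_{D_p}$ satisfies

$$\langle e,\varphi\rangle\le e(T)+\nu_p-\nu_{p-1}\le\theta\lambda+\nu_p-(1+\varepsilon/12)\nu_{p-1}=:\Gamma.$$

Each band of the period has $\delta_k\ge\gamma\tau_p/2\ge4R\theta$. Summing (13) over these $R$ bands and using (11) gives $4R\theta\lambda\le2R\Gamma$. Therefore

$$\nu_p\ge(1+\varepsilon/12)\nu_{p-1}+\theta\lambda.$$

It remains to show that the integer $\lambda$ is positive. If $\lambda=0$, then by (5) no liability enters or leaves $T$, so $0=z(T)\le d(T)$. Since $\theta<\infty$, (3) gives $d(T)+\varepsilon d^+(T)\le0$. Hence $d\le0$ on $T$. Setting $h=0$ on the nonempty set $T\subseteq D$ would then give a smaller solution of (2), a contradiction. □

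**Proof of Theorem 1.** Let $p\ge1$ be the least index with $\tau_p\le1/2$ and $D_p\ne\emptyset$. Either $\tau_{p-1}>1/2$, or $D_{p-1}=\emptyset$ and so $G\le\tau_{p-1}L$. In both cases $H_f(d)\le2\tau_{p-1}$.

Suppose that $\tau_{p+q+1}\ge\max\{8R\theta/\gamma,t_{k_0}\}$. Then Lemma 5 applies to the periods $p+1,\dots,p+q+1$. Since $\ln(1+\varepsilon/12)>\varepsilon/13$, it gives

$$3\theta N\ge\nu_{p+q+1}\ge(1+\varepsilon/12)^q\theta>3\theta N,$$

which is impossible.

Also $\tau_{p-1}=(1+\gamma)^{1/\gamma}\tau_{p+q+1}\le3\tau_{p+q+1}$. Consequently

$$H_f(d)\le\max\{K\theta,\ 6t_{k_0}\},\qquad K:=48(q+2)R^2.$$

Since $R=O(\log^4(2n)\log(2N))$, taking $k_0=\infty$ proves (4).

If $\alpha$ is integral and $\theta>0$, then some $d_i\ge1$, and hence $\theta\ge1/N$. It then suffices to take the least $k_0$ with $t_{k_0}\le1/N$. This gives $3k_0+1=O(\gamma^{-1}\log(2N))$ tranches, as claimed. □

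## 4. Examples

Examples 2 and 3 prove Theorem 2. Example 4 shows two limits of Theorem 1.

**Example 2 (the price of fairness).** Take the network of Example 1 with $d=(1,0,\dots,0,-2)$. Let $G$ be any $\varepsilon$-fair clearing matrix, and write $H=H(G)$.

By (2), $\operatorname{div}G(i)=d_i$ for $1\le i<n$. Bank $n$ pays in full, since otherwise the total loss of outside creditors would be $\sum_id_i=-1$. It follows that

$$G_{i,i+1}-G_{i+1,i}=1-G_{10}\ge1-H,\qquad1\le i<n.$$

Fairness gives $G_{i,i+1}-G_{i,i-1}\le2\varepsilon H(n-1)$ for $1<i<n$. Summing the displayed inequalities, we obtain

$$(n-1)(1-H)\le G_{12}+\sum_{i=2}^{n-1}(G_{i,i+1}-G_{i,i-1})\le(n-1)H(1+2\varepsilon n).$$

Thus $H\ge1/(2+2\varepsilon n)$. Passing losses to the right attains $H^*(d+d^+)=2/n$. The ratio is at least $n/(4+4\varepsilon n)$, which proves Theorem 2(i). □

**Example 3 (the price of deciding in advance).** We adapt the nested-squares argument for online routing in grids (Bartal & Leonardi, 1999). Place $n=m^2$ banks on an $m\times m$ square of the lattice, where $m=2^k$. Each bank owes $n$ along each of its four lattice edges, to node $0$ if the edge leaves the square. It also owes one further unit to node $0$. Thus $l_i=4n+1$ and $a_i\ge1$.

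Fix a rule. Start from $d=0$, and let $Z_0$ be the whole square. At stage $j=0,\dots,k-2$, the square $Z_j$ has side $m_j=m/2^j$. Raise the deficit of each of its banks by $1/m_j$, and clear the system. Then let $Z_{j+1}$ be the quadrant of $Z_j$ with the largest average unpaid debt. Deficits stay in $[0,1/2]$, so $\alpha\ge0$ and $\operatorname{div}G=d$ at all banks throughout.

Let $H$ be the final worst haircut, and suppose first that $H\le1/(32m)$. By monotonicity, the change $\Delta G$ at stage $j$ is nonnegative. Let $\varphi$ be the lattice distance to the complement of $Z_j$, with $\varphi_0=0$. Then $\sum_i\varphi_i\ge m_j^3/16$.

Along any claim, $\varphi$ falls by at most $1$, except along the unit outside claims of interior banks, where it falls by at most $m_j$. By (1),

$$\frac{m_j^2}{16}\le\langle\operatorname{div}\Delta G,\varphi\rangle\le\sum_{i\in Z_j}\sum_{i'}\Delta G_{ii'}+m_j^3H.$$

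The average unpaid debt in $Z_j$ therefore rises by at least $1/32$ at stage $j$. At the end, some bank leaves at least $(k-1)/32$ unpaid, so $H\ge(k-1)/(160n)$. This bound also holds if $H>1/(32m)$.

For any set $T$ of banks, the final deficits satisfy

$$d(T)\le\sum_j\min\{m_j,|T|/m_j\}\le4\sqrt{|T|}.$$

The lattice isoperimetric inequality gives $L(T,T^c)\ge4n\sqrt{|T|}$. By (3), $0<H^*(d+d^+)\le2/n$, which proves Theorem 2(ii). □

**Example 4 (limits of the guarantee).** The total unpaid debt, which Ye et al. (2018) minimize, admits no analogue of Theorem 1. Let bank 1 owe one unit to the head of each of two chains of $k$ banks. Each chain bank owes one unit to the next, and the last owes it to node $0$.

Take $d_1=1/2$. Under any rule, one head loses at least $1/4$, whatever the assets of the chain banks. Give the other head one unit of assets, and give the remaining chain banks none. The rule leaves at least $k/4$ unpaid in total. An informed CB leaves only $1$ unpaid, even if $d_1$ is doubled.

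The condition $a_i\ge0$ in case (B) cannot be dropped either. Let bank 1 owe $k$ to each of two banks, each of which owes one unit to node $0$. Take $d_1=1$. Under any rule, one creditor loses at least $1/2$. Give it deficit $0$, and give the other deficit $-2$. Then $H_f(d)\ge1/2$, while $H^*(d+d^+)\le2/k$ and $N=2k+2$. □

## 5. Conclusion

We have shown that the worst haircut can be controlled without intervention during the crisis. Every network with integer liabilities has a fixed, $\varepsilon$-fair seniority structure that comes within a factor $\varepsilon^{-1}\operatorname{polylog}N$ of the ex post optimum, for all nonnegative outside assets, when the optimum faces deficits larger by a factor $1+\varepsilon$. For $\varepsilon\ge1/n$, the dependence on $\varepsilon$ is optimal in the worst case up to logarithmic factors. For total unpaid debt, in contrast, hindsight can be worth a factor of order $n$.

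Three questions remain open: the correct power of the logarithm, whether $N$ can be replaced by $n$, and whether the enlargement of the deficits in the benchmark is necessary.
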